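# A minimum-degree lower bound for smooth low-dimensional couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spantini, Bigoni and Marzouk showed that conditional independence allows a transport map to be written exactly as a composition of maps acting on few coordinates. We ask how few coordinates suffice when any finite number of $C^\infty$ factors may be used and no auxiliary variables are added. For a generic smooth Markov random field on a graph of minimum degree $\delta$, we prove that making even one coordinate independent of the others requires a factor of dimension at least $\delta+1$, and that $\delta+1$ suffices. This holds even when all potentials are pairwise. Every such transport from a product measure therefore needs dimension at least $\delta+1$, a bound attained whenever $\delta$ equals the treewidth. Among triangular transports, the generic optimum is the treewidth plus one on every graph. We also give an explicit analytic, strongly log-concave, pairwise density on $\mathbb R^n$, arbitrarily close to a Gaussian, that admits no smooth decomposition into maps of dimension below $n$. The proofs rest on a differential-algebraic obstruction to solving $\operatorname{div}\alpha=\pi$ by superpositions.

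## 1 Introduction

A transport map turns samples from a simple reference measure into samples from a target density $\pi$ on $\mathbb R^n$. For large $n$, such a map is useful only if it has additional structure. Spantini, Bigoni and Marzouk [14] derived two kinds of structure from the Markov properties of $\pi$: sparsity of the inverse Knothe–Rosenblatt (KR) rearrangement, and the existence of *decomposable* transports $T=T_1\circ\cdots\circ T_N$ whose factors act on few coordinates. Their construction decouples a few variables at a time from the rest of the graph, using a map that involves those variables and all their neighbors.

It is natural to hope for much smaller factors. A Gaussian target can always be reached by two-dimensional maps, however dense its graph, because every invertible matrix is a product of elementary matrices. A pairwise density, proportional to $\exp\sum f_{ab}(x_a,x_b)$, is itself built from bivariate functions. There is also a great deal of freedom, since a transport may be composed with any map that preserves the reference measure. Could a suitable transport handle the interactions one at a time?

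Our main result is that this is impossible for exact $C^\infty$ transports on $\mathbb R^n$ itself. Let $\delta$ be the minimum degree of the graph. If the potentials satisfy no algebraic differential equation, which is the generic case, then **no finite composition of smooth diffeomorphisms of effective dimension at most $\delta$ makes even one coordinate independent of the others** (Theorem 6.1). One step of the construction in [14] does so in dimension $\delta+1$. The threshold for decoupling is thus exact on every graph.

The result has two uses. First, it shows that the dimensions obtained by variable elimination are generically optimal among all smooth decompositions whenever the minimum degree equals the treewidth. This covers complete bipartite graphs, whose cliques have only two vertices, and the state-space graphs behind the algorithms of [14]. Second, it separates the structure of a density from the structure of its transports. A density built from bivariate functions can have no smooth invertible transport built from functions of $n-1$ variables.

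Classical lower bounds for smooth superpositions, going back to Hilbert and Ostrowski, count the independent derivatives of one given function [12, 17]. Here the density has only as many independent derivatives as finitely many bivariate functions, and an infinite-dimensional family of transports must be excluded. The closest result we know is Stepanova's theorem that superpositions of univariate analytic functions and addition are not closed under integration [15]. It concerns antiderivatives in one variable. We need to exclude every solution of an underdetermined divergence equation, for superpositions of a prescribed arity.

Section 2 fixes notation, and Section 3 defines the representations that we exclude. Section 4 states the basic obstruction. Sections 5–7 apply it to triangular maps, decomposable maps and sequential inference. Section 8 gives an explicit example, and Section 9 discusses related work and limitations. Appendix A develops the algebraic tools, and Appendix B contains the proofs.

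## 2 Notation

**Functions and maps.** Smooth means $C^\infty$. We write $V=\{1,\dots,n\}$, $x_C=(x_a)_{a\in C}$ and $\partial^\beta=\prod_a\partial_a^{\beta_a}$. The unit multi-indices are $1_a$. The Fréchet space of smooth functions with bounded derivatives of all orders, including order zero, is $C_b^\infty$.

As in [14], a map has *effective dimension* at most $k$ if it changes only the coordinates in some set of size at most $k$, and their new values depend only on that set. A map is *$k$-decomposable* if it is a finite composition of smooth diffeomorphisms of $\mathbb R^n$ of effective dimension at most $k$. Throughout, $k\ge1$. Pushforward is denoted by $T_\sharp$, and $\Phi$ is the standard normal distribution function.

**Graphs.** For a graph $G$ on $V$, $\deg(a)$ is the degree of $a$ and $\delta(G)$ is the minimum degree. Put $G^n=G$, and obtain $G^{m-1}$ from $G^m$ by joining all neighbors of $m$ to one another and deleting $m$. Let $d_m$ be the degree of $m$ in $G^m$. The *treewidth* $\operatorname{tw}(G)$ is the minimum of $\max_m d_m$ over all orderings of the vertices.

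## 3 Circuits: a common format for low-dimensional maps

The following local notion covers sparse maps, decomposable maps and their inverses.

**Definition 3.1 (Circuit).** A *$k$-circuit at $p\in\mathbb R^n$* consists of smooth functions $y_1,\dots,y_\ell$ defined near $p$, with $y_a=x_a$ for $a\le n$, together with $\ell-n$ identities

$$y_{o(j)}-\varphi_j(y_{B_j})=0,\qquad |B_j|\le k,\qquad j=1,\dots,\ell-n.\tag{3.1}$$

Here $o(j)\in\{1,\dots,\ell\}$, $B_j\subset\{1,\dots,\ell\}$, and each $\varphi_j$ is smooth near $y_{B_j}(p)$. We require the Jacobian matrix of (3.1) with respect to $(y_{n+1},\dots,y_\ell)$ to be invertible at $y(p)$. A function or map is *$k$-representable at $p$* if its components occur among the $y_i$ of such a circuit.

An ordinary finite superposition of smooth functions of $k$ variables corresponds to a triangular Jacobian matrix. The definition also allows implicit equations. Representability at a point implies representability at all nearby points.

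**Lemma 3.1 (Closure properties).** *Concatenations and compositions of $k$-representable maps are $k$-representable at the corresponding points. So is the local inverse of a $k$-representable map with invertible Jacobian.*

In particular, a $k$-decomposable map is $k$-representable everywhere. So are a smooth diffeomorphism whose components each depend on at most $k$ inputs, and its inverse. For $k\ge2$, arbitrary dense linear maps may be inserted between the factors.

## 4 Markov networks with free potentials

Let $\mathcal C$ be a finite list of nonempty subsets of $V$, called *scopes*. Repeated sets are treated as distinct members of the list. We consider functions

$$\pi(x)=\exp\Big(h(x)+\sum_{C\in\mathcal C}f_C(x_C)\Big),\tag{4.1}$$

where $h$ is a real polynomial and the *potentials* $f_C$ are smooth. The *interaction graph* $G$ joins two distinct vertices when they share a scope. The main cases are those where $\mathcal C$ lists the edges of $G$ (pairwise models) or its maximal cliques.

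Let $\mathcal P(\mathcal C)$ be the class of probability densities (4.1) with $h=-|x|^2/2+\text{const}$ and $f_C\in C_b^\infty(\mathbb R^C)$. These densities factorize according to $G$. A property holds for *generic* $\pi\in\mathcal P(\mathcal C)$ if it holds on a countable intersection of dense open subsets of $\prod_C C_b^\infty(\mathbb R^C)$.

**Definition 4.1 (Free potentials).** The potentials are *free at $p$* if the Taylor series at $p$ of the functions $\partial^\beta f_C$, for $C\in\mathcal C$ and $\beta\in\mathbb N^C$, are algebraically independent over $\mathbb Q$.

**Lemma 4.1 (Genericity).** *For generic $\pi\in\mathcal P(\mathcal C)$, the potentials are free at every point of $\mathbb Q^n$.*

Given (4.1) and a circuit at $p$, set $z_{j,\beta}=(\partial^\beta\varphi_j)(y_{B_j})$ for $\beta\in\mathbb N^{B_j}$. The *field of the circuit*, $L$, is the subfield of $\operatorname{Frac}\mathbb R[[x-p]]$ generated by $\mathbb R$ and the Taylor series of

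$$\pi,\qquad \partial^\beta f_C,\qquad y_i,\qquad z_{j,\beta}.$$

We use the same symbol for a function and its Taylor series. The chain rule gives

$$\partial_a z_{j,\beta}=\sum_{i\in B_j}z_{j,\beta+1_i}\,\partial_a y_i .\tag{4.2}$$

Differentiating (3.1) and inverting its Jacobian matrix shows that $\partial_a y_i\in L$. Hence $L$ is closed under every $\partial_a$.

**Theorem 4.1 (Divergence obstruction).** *Let $\pi$ have the form (4.1), with potentials free at $p$. Let $W\subset V$ be nonempty, and suppose that*

$$1\le k\le\deg(a)\qquad\text{for all }a\in W.$$

*Let $L$ be the field of any $k$-circuit at $p$, and let $q$ be a nonzero real polynomial. Then the equation*

$$\sum_{a\in W}\partial_a\alpha^a=q\,\pi\tag{4.3}$$

*has no solution with all $\alpha^a\in L$.*

The theorem is local and does not require $\pi$ to be integrable. It places no bound on the size of the circuit or on its derivatives.

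The idea of the proof is to perturb every potential by a formal high-frequency wave, with frequencies that sum to zero at each vertex of $W$. The response of the circuit to a product of waves can be computed by a formal expansion, as long as no frequency cancels. Cancellation at a vertex $a$ requires all the waves that touch $a$, and their product involves at least $\deg(a)+1$ coordinates. A function of $k$ variables cannot carry such a product, so the circuit cannot contribute the integral that the cancellation calls for. A formal integration by parts then contradicts (4.3).

## 5 Triangular transport maps

Let $S$ be the lower triangular KR rearrangement that pushes $\pi\in\mathcal P(\mathcal C)$ to the standard Gaussian. Thus $\Phi(S^m)$ is the conditional distribution function of $x_m$ given $x_1,\dots,x_{m-1}$. By [14, Theorem 5.1], $S^m$ depends on at most $d_m+1$ variables. We show that composition cannot reduce this number.

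**Theorem 5.1 (Dimension of Knothe–Rosenblatt rearrangements).** *For generic $\pi\in\mathcal P(\mathcal C)$, the following hold for every ordering of the variables.*

1. *If $d_m\ge1$, then $S^m$ is not $d_m$-representable at any point.*
2. *The maps $S$ and $S^{-1}$ are $k$-decomposable if and only if $k\ge1+\max_m d_m$.*

*In particular, the least dimension attainable by any ordering is $\operatorname{tw}(G)+1$.*

The fill-in created by variable elimination is therefore a real cost for triangular maps, even when the original potentials are pairwise.

## 6 Decomposability of general transport maps

### 6.1 Decoupling one variable

A smooth diffeomorphism $S$ of $\mathbb R^n$ *decouples* $\pi$ if, for $Z\sim\pi$, some coordinate of $S(Z)$ is independent of the vector of remaining coordinates. We assume nothing about triangularity or about the law of $S(Z)$ beyond this.

**Theorem 6.1 (Minimum-degree bound).** *Let $\pi$ be a probability density of the form (4.1), with interaction graph $G$.*

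1. *Suppose that the potentials are free at $p$. If a smooth diffeomorphism decouples $\pi$ and is $k$-representable at $p$, then $k\ge\delta(G)+1$.*
2. *Suppose that the potentials are free at $p$, and that $\pi=\sum_i w_i\,(T_i)_\sharp\eta_i$ is a finite mixture, where each $\eta_i$ is a smooth positive product density and each $T_i$ is a smooth diffeomorphism of $\mathbb R^n$. If each $T_i$ is $k$-representable at $T_i^{-1}(p)$, then $k\ge\delta(G)+1$.*
3. *Every $\pi\in\mathcal P(\mathcal C)$ is decoupled by a single smooth diffeomorphism of effective dimension at most $\delta(G)+1$.*

Part 3 is essentially the first step of the construction in [14, Theorem 6.1]. The discussion following that theorem observes that a single map decoupling a set of vertices must in general involve their neighbors. Part 1 shows that, for generic targets, no finite sequence of smaller maps can replace the cheapest such step.

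### 6.2 Complete decompositions

Let $\kappa(\pi)$ be the least $k$ for which a $k$-decomposable map pushes some product measure on $\mathbb R^n$ to $\pi$.

**Corollary 6.1 (Optimal dimension).** *For generic $\pi\in\mathcal P(\mathcal C)$,*

$$\delta(G)+1\le\kappa(\pi)\le\operatorname{tw}(G)+1 .$$

The two bounds agree in the following cases, among others.

| Graph | $\kappa(\pi)$ for generic pairwise $\pi$ |
|---|---|
| cycle | $3$ |
| complete bipartite graph $K_{m,m'}$, $1\le m\le m'$ | $m+1$ |
| complete multipartite graph with largest part of size $r$ | $n-r+1$ |
| complete graph $K_n$ | $n$ |

The second row shows that no function of the clique number bounds $\kappa$. The last row gives a converse to the decomposition theorem of [14]. Without conditional independence, a generic target has no nontrivial smooth decomposition, even within the class of pairwise models.

## 7 Sequential inference: state-space models and flows

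### 7.1 Smoothing and parameter estimation

Consider states $z_0,\dots,z_N\in\mathbb R^d$, with $N\ge1$, and a static parameter $\theta\in\mathbb R^{d_\theta}$, where $d_\theta=0$ is allowed. Theorems 7.1 and 7.2 of [14] represent the joint posterior by a composition of maps of dimension $2d+d_\theta$.

Let $\mathcal C$ list all pairs of scalar coordinates that lie together in some block $(\theta,z_i,z_{i+1})$. Under any prior in $\mathcal P(\mathcal C)$, the states form a Markov chain given $\theta$, possibly inhomogeneous in time.

**Corollary 7.1 (Lag-one maps have optimal dimension).** *Take a prior in this class whose potentials are free at every point, such as the one in Section 8. Observe each state with independent additive standard Gaussian noise. Then, for every value of the data, a $k$-decomposable transport from a product measure to the joint posterior must have $k\ge2d+d_\theta$.*

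The log-posterior here has only pairwise terms. The bound also applies to maps constructed offline, with access to all the data.

### 7.2 Exact flows

Particle flows [3, 4] move samples along a path of densities. For the path proportional to $e^{tg}\pi$, an exact velocity field at $t=0$ must solve

$$\operatorname{div}(\pi v)=(c-g)\,\pi,\tag{7.1}$$

with $c=\mathbb E_\pi g$. The same equation describes a zero-variance Stein control variate for $g$ [11].

**Corollary 7.2 (Velocity fields).** *Let $\pi$ have the form (4.1), with potentials free at $p$. Let $g$ be a nonconstant polynomial and $c\in\mathbb R$. If a solution $v$ of (7.1) is $k$-representable at $p$, then $k\ge\delta(G)+1$.*

## 8 An explicit example

Let $G$ be a graph with at least one edge. Assign the integers $j=2,3,\dots$ to its edges in cyclic order. If $j$ is assigned to $\{a,b\}$ with $a<b$, define $\omega_j\in\mathbb R^n$ by

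$$\omega_j\cdot x=e^{-j}x_a+e^{-j^2}x_b .$$

For $0<\varepsilon\le1$, let

$$\pi_\varepsilon(x)\propto\exp\Big(-\frac{|x|^2}{2}+\varepsilon\sum_{j\ge2}2^{-j}\cos(\omega_j\cdot x)\Big).\tag{8.1}$$

Grouping the terms by edge makes this a pairwise model with real-analytic potentials in $C_b^\infty$. Its ratio to the standard Gaussian density lies in $[e^{-\varepsilon},e^{\varepsilon}]$. The Hessian of $-\log\pi_\varepsilon$ is within $\varepsilon/2$ of the identity in operator norm.

**Theorem 8.1 (An explicit target).** *The potentials of (8.1) are free at every point. In particular, let $G=K_n$ with $n\ge2$. Then no smooth diffeomorphism pushing a product measure to $\pi_\varepsilon$ is $(n-1)$-representable at any point, and $\kappa(\pi_\varepsilon)=n$.*

## 9 Discussion

**Superpositions.** The Kolmogorov–Arnold theorem represents every continuous function on a cube by continuous univariate functions and addition, so lower bounds for superpositions need regularity (see [17]). The use of algebraic differential equations for this purpose goes back to Ostrowski [12]. It underlies Beloshapka's analytic complexity [1], the setting of Stepanova's result [15]. The case $|W|=1$ of Theorem 4.1 is a statement of the same type as hers, with a sharp arity. The case $W=V$ is what allows us to treat all transports at once.

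**Normalizing flows.** Existing negative results concern particular kinds of layers [7] or bounds on depth and conditioning [6]. On the positive side, coupling flows are universal approximators [16]. Theorem 6.1 allows arbitrary smooth low-dimensional layers and arbitrary finite depth. For $k\ge2$ it also covers finite compositions of smooth maps that act on $k$-dimensional linear subspaces, such as the low-rank couplings proposed in [14] and developed in [2].

**Methods.** Infinitesimal deformations of differential fields are a standard device (see, for example, [5]). So are the Taylor embedding, formal high-frequency expansions, and lifting from graded to filtered modules. The step specific to this problem is the choice of frequencies that cancel only when a whole neighborhood is involved.

**Limitations.** The results concern exact representation by $C^\infty$ functions, and they give no rate for approximation. An independent auxiliary variable is an isolated vertex, so adding one makes the minimum-degree bound vacuous. The thresholds for decoupling and for triangular maps are exact on every graph. For complete non-triangular transports, we determine $\kappa$ only when $\delta(G)=\operatorname{tw}(G)$.

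## Appendix A. Formal oscillating perturbations

Throughout this appendix, $L$, $\mathcal C$ and $W$ are as in Theorem 4.1. Let $D=L[\partial_1,\dots,\partial_n]$ be the ring of linear differential operators over $L$. All modules are left modules. We use three standard facts.

- **(F1)** A module $M$ is injective if and only if every homomorphism from a left ideal to $M$ has the form $P\mapsto Pw$ for some $w\in M$. Every module $M_0$ has an *injective hull*: an injective module containing $M_0$ in which every nonzero submodule meets $M_0$ nontrivially [8, §3].
- **(F2)** Rings of differential operators in finitely many commuting derivations over a field, and polynomial rings in finitely many variables over them, are left Noetherian [10, Theorem 1.2.9].
- **(F3)** Let $L/L_0$ be a field extension in characteristic zero, $B$ a commutative $L_0$-algebra, and $M\subset B$ an ideal with $M^2=0$. Then every $L_0$-algebra homomorphism $L\to B/M$ lifts to $B$ [9, Theorem 26.9].

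**The coefficient ring.** Introduce a symbol $c_{C,a}$ for each $a\in C\in\mathcal C$. These symbols are independent indeterminates over $L$, except that for each $a\in W$ one of them is defined by the relation

$$\sum_{C\ni a}c_{C,a}=0 .$$

Let $L'=L(c)$, with the $c_{C,a}$ constant. Let $F=L'[[t_1,\dots,t_n]]$, where $\partial_a$ acts as $\partial/\partial t_a$ and does not act on the coefficients. The Taylor embedding

$$u\longmapsto\sum_\beta(\partial^\beta u)\,t^\beta/\beta!$$

is an injective ring homomorphism $L'\to F$ that commutes with each $\partial_a$. Elements of $L'$ always act on $F$ through this embedding.

Let $R$ be the ring of formal series $\sum_{s\le s_0}r_s\tau^s$ with $s\in\mathbb Z$ and $r_s\in F[\mu_1,\dots,\mu_n]$. The new indeterminates $\tau$ and $\mu_a$ are constants for the derivations.

**The waves.** Let $n_a$ be the number of scopes containing $a$. Set

$$\lambda_{C,a}=c_{C,a}\tau+\mu_a/n_a\quad(a\in C),\qquad \lambda_{C,a}=0\quad(a\notin C).$$

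Adjoin commuting symbols $E_C$ to $R$, subject to

$$E_C^2=0,\qquad \partial_aE_C=\lambda_{C,a}E_C .$$

For $I\subset\mathcal C$, write $E^I=\prod_{C\in I}E_C$ and $V(I)=\bigcup_{C\in I}C$. Let $\lambda_{I,a}$ and $c_{I,a}$ be the sums of $\lambda_{C,a}$ and $c_{C,a}$ over the scopes $C\in I$ containing $a$. By construction,

$$\lambda_{\mathcal C,a}=\mu_a\qquad(a\in W).\tag{A.1}$$

We work in the differential ring

$$A=\bigoplus_{I\subset\mathcal C}A_I,\qquad A_\emptyset=L,\qquad A_I=R\,E^I\quad(I\ne\emptyset).$$

Each $A_I$ is a $D$-module. Call $I$ *saturated* if, for some $a\in W$, it contains every scope that contains $a$.

**Lemma A.1.** *Let $I\neq\emptyset$ and $0\ne w\in A_I$. Then the elements $\partial^\beta w$, $\beta\in\mathbb N^{V(I)}$, are linearly independent over $L$.*

*Proof.* For $a\in V(I)$ we have $\lambda_{I,a}=c_{I,a}\tau+m_a$, where $m_a$ is a positive rational multiple of $\mu_a$. Let $Q=\sum q_\beta\partial^\beta\neq0$ involve only the derivations indexed by $V(I)$. Expand the commutative polynomial

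$$\sum_\beta q_\beta(\zeta+\tau c_I)^\beta=\sum_{j\le j_0}\tau^jQ_j(\zeta),\qquad Q_j\in L'[\zeta],\quad Q_{j_0}\ne0 .$$

If $r_s\tau^sE^I$ is the leading term of $w$, then the coefficient of $\tau^{s+j_0}E^I$ in $Qw$ is $Q_{j_0}(\partial+m)\,r_s$. Its part of highest degree in $\mu$ is the product of the highest-degree parts of $Q_{j_0}(m)$ and $r_s$. This is nonzero because $F[\mu]$ is an integral domain. ∎

**Lemma A.2.** *If $I\ne\emptyset$ is not saturated, then $A_I$ is an injective $D$-module.*

*Proof.* Put $U=V(I)$ and $J=V\setminus U$. Since $I$ is not saturated, the $c_{I,a}$ with $a\in U$ are nonzero linear forms in disjoint sets of indeterminates. They are therefore algebraically independent over $L$. Let

$$L_I=L(c_{I,a}:a\in U),\qquad D_I=L_I[\partial_a:a\in J].$$

*Step 1: $F$ is injective over $D_I$.* Write $F=F_0[[t_J]]$, where $F_0=F/(t_a:a\in J)$ is an $L_I$-vector space. For any $D_I$-module $X$, reduction modulo $t_J$ is a bijection

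$$\operatorname{Hom}_{D_I}(X,F)\to\operatorname{Hom}_{L_I}(X,F_0).$$

By the Leibniz rule, its inverse sends $\psi_0$ to the map $w\mapsto\sum_{\beta\in\mathbb N^J}\psi_0(\partial^\beta w)t^\beta/\beta!$. Linear maps extend from subspaces, so $F$ is injective.

*Step 2: symbols.* Filter $D$ by the order in the derivations $\partial_U$ alone. For $P=\sum_\beta P_\beta\partial_U^\beta$ of order at most $d$, with $P_\beta\in L[\partial_J]$, put

$$\sigma_d(P)=\sum_{|\beta|=d}c_I^\beta P_\beta .$$

By algebraic independence, these symbols identify the associated graded ring of $D$ with $L[\partial_J][c_I]\subset D_I$, graded by degree in $c_I$.

For $w\in A_I$, let $\deg_\tau w$ be its highest power of $\tau$, and let $[w]_s\in F[\mu]$ be its coefficient of $\tau^sE^I$. If $\deg_\tau w\le s$ and $\operatorname{ord}P\le d$, then

$$\deg_\tau(Pw)\le s+d,\qquad [Pw]_{s+d}=\sigma_d(P)[w]_s .\tag{A.2}$$

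*Step 3: the criterion in (F1).* Let $\mathfrak a\subset D$ be a nonzero left ideal and $\psi:\mathfrak a\to A_I$ a homomorphism. By (F2), there are finitely many $P_i\in\mathfrak a$, of orders $d_i$, whose symbols $\sigma_i=\sigma_{d_i}(P_i)$ generate the graded ideal of $\mathfrak a$. By induction on the order, every $P\in\mathfrak a$ can be written as $\sum Q_iP_i$ with $\operatorname{ord}Q_i\le\operatorname{ord}P-d_i$.

Choose an integer $s$ such that $\deg_\tau\psi(P_i)\le s+d_i$ for all $i$. Then

$$\deg_\tau\psi(P)\le s+\operatorname{ord}P\qquad(P\in\mathfrak a).\tag{A.3}$$

Let $b_i=[\psi(P_i)]_{s+d_i}$. We claim that $\sum Q_i\sigma_i=0$, with $Q_i\in D_I$, implies $\sum Q_ib_i=0$.

Clear denominators in $c_I$ and separate homogeneous components. We may then assume that $Q_i=\sigma_{d-d_i}(\widetilde Q_i)$ for some $d$ and some $\widetilde Q_i\in D$ of order at most $d-d_i$. The operator $P=\sum\widetilde Q_iP_i\in\mathfrak a$ has order less than $d$, so $[\psi(P)]_{s+d}=0$ by (A.3). By (A.2), this coefficient equals $\sum Q_ib_i$. This proves the claim.

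Hence $\sigma_i\mapsto b_i$ defines a homomorphism from a left ideal of $D_I$ to $F[\mu]$. Apply Step 1 to each of the finitely many monomials in $\mu$ that occur in the $b_i$. This gives $w_s\in F[\mu]$ with $\sigma_iw_s=b_i$ for all $i$. The homomorphism

$$P\mapsto\psi(P)-P(w_s\tau^sE^I)$$

satisfies the same degree bounds with $s-1$ in place of $s$. Repeating the argument produces $w=\sum_{s'\le s}w_{s'}\tau^{s'}E^I\in A_I$ with $P_iw=\psi(P_i)$ for all $i$. Since the $P_i$ generate $\mathfrak a$, we have $\psi(P)=Pw$ on $\mathfrak a$. ∎

## Appendix B. Proofs of the main results

### Proof of Lemma 3.1

Placing two circuits side by side gives a block diagonal Jacobian matrix. Feeding the outputs of one into the other gives a block triangular one.

For the inverse of $S=(y_{i(1)},\dots,y_{i(n)})$, introduce new inputs $u_a$, add the equations $y_{i(a)}=u_a$, and treat all the $y_i$ as unknowns. A null vector of the new Jacobian matrix solves the linearization of (3.1), so it has the form $\nabla y(p)v$. The added equations give $\nabla S(p)v=0$, and hence $v=0$. ∎

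### Proof of Lemma 4.1

Fix $p\in\mathbb Q^n$ and a nonzero polynomial $Q$ with rational coefficients. Any finite set of values $\partial^\beta f_C(p)$ can be prescribed, so the condition $Q(\partial^\beta f_C(p))\ne0$ is open and dense. Intersect these countably many conditions. Power series with algebraically independent constant terms are algebraically independent. ∎

### Proof of Theorem 4.1

Let $L_0\subset L$ be the field generated over $\mathbb Q$ by the $\partial^\beta f_C$. By freeness, the assignment

$$\partial^\beta f_C\longmapsto\partial^\beta f_C+\partial^\beta E_C$$

defines a homomorphism from the polynomial ring $\mathbb Q[\partial^\beta f_C]$ to $A$. An element of $A$ with nonzero component in $L$ is invertible, so this extends to a homomorphism $\Theta^0:L_0\to A$. It commutes with all $\partial_a$.

We extend $\Theta^0$ to $L$ one component at a time. Starting with $\Theta_\emptyset=\mathrm{id}$, we construct additive maps $\Theta_I:L\to A_I$, by induction on $|I|$, such that:

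- **(i)** $\Theta_I(uv)=\sum_{J\subset I}\Theta_J(u)\,\Theta_{I\setminus J}(v)$;
- **(ii)** $\Theta_I\partial_a=\partial_a\Theta_I$ for all $a$;
- **(iii)** on $L_0$, the map $\Theta_I$ is the $I$-component of $\Theta^0$.

Fix $I\ne\emptyset$, and suppose that $\Theta_J$ has been constructed for all $J\subsetneq I$. Let $M$ be the injective hull of $A_I$, and form

$$B=\Big(\bigoplus_{J\subsetneq I}A_J\Big)\oplus M .$$

Extend the multiplication of $A$ by the $L$-module structure of $M$ and the rules $M^2=0$ and $A_JM=0$ for $J\ne\emptyset$. Then $B$ is a commutative differential ring. Setting $E_C=0$ for $C\notin I$ in $\Theta^0$ makes it an $L_0$-algebra.

**Step 1: a solution with values in $M$.** The map $\sum_{J\subsetneq I}\Theta_J$ is an $L_0$-algebra homomorphism $L\to B/M$. Lift it by (F3), and let $\theta':L\to M$ be the last component of the lift. Then $\theta'$ satisfies (iii), and

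$$\theta'(uv)=u\theta'(v)+v\theta'(u)+b(u,v),\qquad b(u,v)=\sum_{\emptyset\ne J\subsetneq I}\Theta_J(u)\Theta_{I\setminus J}(v)\in A_I .\tag{B.1}$$

This is (i). By the inductive hypothesis,

$$\partial_ab(u,v)=b(\partial_au,v)+b(u,\partial_av).$$

To arrange (ii), make $M[[\xi_1,\dots,\xi_n]]$ a $D$-module by letting $\partial_a$ act as $\partial/\partial\xi_a$ and $u\in L$ as multiplication by $\sum(\partial^\beta u)\xi^\beta/\beta!$. The map

$$\iota(w)=\sum_\beta(\partial^\beta w)\,\xi^\beta/\beta!$$

is a $D$-linear embedding of $M$ in $M[[\xi]]$. Since $M$ is injective, $\iota$ has a $D$-linear left inverse $\rho$. Put

$$\theta''(u)=\sum_\beta\theta'(\partial^\beta u)\,\xi^\beta/\beta! .$$

This map commutes with each $\partial_a$. It equals $\iota\theta'$ on $L_0$, because $\Theta^0$ commutes with the derivations. The Leibniz rule and (B.1) give

$$\theta''(uv)=u\theta''(v)+v\theta''(u)+\iota(b(u,v)).$$

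Therefore $\Theta_I:=\rho\theta''$ satisfies (i)–(iii), with values in $M$. Equivalently, $\Theta=\sum_{J\subset I}\Theta_J$ is a homomorphism of differential rings $L\to B$.

**Step 2: the images of polynomials and of $\pi$.** Suppose that $0\ne w\in M$ is annihilated by all $\partial_a$. Then the line $Lw$ is a submodule, so it meets $A_I$ nontrivially, and $w\in A_I$. This contradicts Lemma A.1. That lemma also excludes such elements in each $A_J$ with $J\neq\emptyset$. Thus every element of $B$ annihilated by all $\partial_a$ lies in $L$.

Apply this first to $\Theta(c)-c$ for $c\in\mathbb R$, and then to $\Theta(x_a)-x_a$. Both have zero component in $L$, so both vanish. Hence $\Theta$ fixes all real polynomials. By (4.1) and (iii),

$$\Theta(\partial_a\pi/\pi)=\partial_a\pi/\pi+\sum_{C\in I}\partial_aE_C .$$

Since $E_C\,\partial_aE_C=0$, all logarithmic derivatives of the unit $\Theta(\pi)\pi^{-1}\prod_{C\in I}(1-E_C)$ vanish. This unit therefore equals its component in $L$, which is $1$. So $\Theta(\pi)=\pi\prod_{C\in I}(1+E_C)$, and

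$$\Theta_I(q\pi)=q\pi E^I\qquad\text{for every real polynomial }q.\tag{B.2}$$

**Step 3: the values lie in $A_I$.** If $I$ is not saturated, then $M=A_I$ by Lemma A.2, and there is nothing to prove.

Suppose that $I$ is saturated. Then $V(I)$ contains a vertex of $W$ and all its neighbors, so $|V(I)|\ge k+1$. Call $w\in M$ *small* if

$$\dim_L\operatorname{span}\{\partial^\beta w:|\beta|\le r\}=O(r^k)\qquad(r\to\infty).$$

If $w$ is small, so is every element of $Dw$. By Lemma A.1, no nonzero element of $A_I$ is small. Since every nonzero submodule of $M$ meets $A_I$ nontrivially, the only small element of $M$ is zero.

The elements $\Delta_i=y_i-\Theta(y_i)\in B$ are nilpotent. Define the finite sums

$$v_{j,\beta}=\sum_{\gamma\in\mathbb N^{B_j}}\Theta(z_{j,\beta+\gamma})\,\frac{\Delta^\gamma}{\gamma!}.\tag{B.3}$$

These play the role of derivatives of the perturbed function $\varphi_j$, evaluated at its unperturbed arguments. Differentiating (B.3) and using (4.2) gives

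$$\partial_av_{j,\beta}=\sum_{i\in B_j}v_{j,\beta+1_i}\big(\partial_a\Theta(y_i)+\partial_a\Delta_i\big)=\sum_{i\in B_j}(\partial_ay_i)\,v_{j,\beta+1_i}.$$

The coefficients $\partial_ay_i$ lie in $L$. Hence the $M$-components $\bar v_{j,\beta}$ satisfy the same equations. All derivatives of $\bar v_{j,\beta}$ of order at most $r$ thus lie in the $L$-span of the $\bar v_{j,\beta+\gamma}$ with $|\gamma|\le r$. There are at most $\binom{r+k}{k}$ of these. So $\bar v_{j,\beta}$ is small, and therefore zero.

Let $\vartheta:L\to M/A_I$ be the reduction of $\Theta_I$. By (i), it is a derivation. Take the $M$-component of (B.3) modulo $A_I$. Every product of two or more components with nonempty indices disappears, and what remains is

$$\vartheta(z_{j,\beta})=\sum_{i\in B_j}z_{j,\beta+1_i}\,\vartheta(y_i).\tag{B.4}$$

For $\beta=0$ we have $z_{j,0}=y_{o(j)}$, so (B.4) is the linearization of (3.1). By Step 2, $\vartheta(y_a)=0$ for $a\le n$. The Jacobian matrix in the remaining unknowns is invertible over $L$, so $\vartheta(y_i)=0$ for all $i$. Then (B.4) gives $\vartheta(z_{j,\beta})=0$ for all $j$ and $\beta$.

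By Step 2 and (iii), $\vartheta$ also vanishes on $\mathbb R$, on $\pi$ and on $L_0$. These elements generate the field $L$, so $\vartheta=0$. Thus $\Theta_I(L)\subset A_I$, and the induction is complete.

**Step 4: the contradiction.** Suppose that (4.3) holds, and write $\Theta_{\mathcal C}(\alpha^a)=r^aE^{\mathcal C}$ with $r^a\in R$. By (ii), (A.1) and (B.2),

$$\sum_{a\in W}(\partial_a+\mu_a)\,r^a=q\pi .$$

The coefficients $r^a_0\in F[\mu]$ of $\tau^0$ satisfy the same equation. Define an additive map $\Lambda:F[\mu]\to F$ by

$$\Lambda(b\,\mu^\beta)=(-1)^{|\beta|}\partial^\beta b\qquad(b\in F).$$

It is the identity on $F$, and $\Lambda\big((\partial_a+\mu_a)r\big)=0$ for every $r\in F[\mu]$. Applying $\Lambda$ gives $q\pi=0$ in $F$. This is impossible, because $q\pi\ne0$ and the Taylor embedding is injective. ∎

### Proof of Theorem 5.1

There are finitely many orderings, so we may fix one, together with an index $m$ such that $d_m\ge1$.

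**The marginal.** Let $K$ range over the connected components of the subgraph of $G$ induced on $\{m+1,\dots,n\}$. Let $N(K)\subset\{1,\dots,m\}$ be the set of outside neighbors of $K$. Each scope not contained in $\{1,\dots,m\}$ meets exactly one $K$, and lies in $K\cup N(K)$. Hence the marginal of the first $m$ variables is

$$\pi_{1:m}\propto\exp\Big(-\tfrac12|x_{1:m}|^2+\sum_{C\subset\{1,\dots,m\}}f_C+\sum_Kg_K\Big),$$

where

$$g_K(x_{N(K)})=\log\int\exp\Big(-\tfrac12|x_K|^2+\sum_{C\cap K\ne\emptyset}f_C\Big)\,dx_K .$$

Terms with $N(K)=\emptyset$ are constants, and we absorb them into the normalization. Thus $\pi_{1:m}$ has the form (4.1).

By induction on the eliminated vertices, two vertices are adjacent in $G^m$ exactly when they are joined in $G$ by a path whose interior vertices, if any, exceed $m$ (compare [13]). The interaction graph of the marginal is therefore $G^m$.

**Its potentials are generically free.** Fix $p\in\mathbb Q^n$ and an order $r$. By a *jet* we mean the list of derivatives of order at most $r$ at $p$. We first show that, as the $f_C$ vary, the closure of the set of jets of $g_K$ has nonempty interior.

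Take nonzero, nonnegative smooth functions $\chi_1,\dots,\chi_J$ on $\mathbb R$ with disjoint compact supports. For each $b\in N(K)$, choose a neighbor $a(b)\in K$ and nonnegative functions $u_{j,b}\in C_b^\infty(\mathbb R)$ with $u_{j,b}(p_b)>0$. For $t>0$, use the following pair potentials:

- $\log\big(t+\sum_j\chi_j(x_a)\chi_j(x_{a'})\big)$ on each edge $\{a,a'\}$ inside $K$;
- $\log\big(t+\sum_j\chi_j(x_{a(b)})u_{j,b}(x_b)\big)$ on each edge $\{a(b),b\}$.

Assign each of these to a scope containing its edge, and use no other terms. Since $K$ is connected and the supports are disjoint, as $t\to0$ the jet of $e^{g_K}$ tends to that of

$$\sum_j w_j\prod_{b\in N(K)}u_{j,b}(x_b),$$

with constants $w_j>0$ that do not depend on the $u_{j,b}$. As $J$ and the $u_{j,b}$ vary, these limiting jets form a convex cone. By multilinearity the cone spans the whole jet space, so it has nonempty interior. The logarithm is a diffeomorphism on jets with positive value, which proves the assertion.

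Distinct potentials of the marginal depend on disjoint sets of the original $f_C$. Consequently, a nonzero rational polynomial in their jets does not vanish for all choices of $(f_C)$. As a function of $(f_C)$ it is continuous, and it is real-analytic along lines. It is therefore nonzero on a dense open set. A countable intersection shows that the potentials of the marginal are generically free at every $p\in\mathbb Q^n$.

**Part 1.** If $S^m$ is $d_m$-representable somewhere, then it is so at some $p\in\mathbb Q^n$. So is $u=\Phi(S^m)$, which satisfies $\partial_mu=\pi_{1:m}/\pi_{1:m-1}$. Regard $\pi_{1:m}$ as a function on $\mathbb R^n$, and form the field of this circuit for $\pi_{1:m}$. The field contains

$$\alpha=\frac{\pi_{1:m}\,u}{\partial_mu}=\pi_{1:m-1}\,u,$$

and $\partial_m\alpha=\pi_{1:m}$. This contradicts Theorem 4.1 with $W=\{m\}$, $k=d_m$ and $q=1$.

**Part 2.** Necessity follows from Part 1. For sufficiency, let $M_m$ replace $x_m$ by $S^m(x)$ and fix the other coordinates. The marginal densities are smooth and positive by differentiation under the integral sign. So $M_m$ is a smooth diffeomorphism, and its effective dimension is at most $d_m+1$. Finally, $S=M_1\circ\cdots\circ M_n$, and the inverse of a $k$-decomposable map is $k$-decomposable. ∎

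### Proof of Theorem 6.1

**Part 1.** Suppose that $S$ decouples $\pi$ and is $k$-representable at $p$, with $k\le\delta(G)$. The density $\nu=S_\sharp\pi$ is smooth and positive. For some $a$ it factors as $\nu(u)=\eta(u_a)\nu'(u_{V\setminus\{a\}})$, with smooth positive factors. Let $H'=\eta$, and let $v$ be the vector field whose only nonzero component is $v^a(u)=(H/\eta)(u_a)$. Then $\operatorname{div}(\nu v)=\nu$.

The change-of-variables formula for the divergence reads

$$\operatorname{div}\big(\det\nabla S\,(\nabla S)^{-1}(w\circ S)\big)=\det\nabla S\;(\operatorname{div}w)\circ S .$$

Apply it to $w=\nu v$, and use $\pi=|\det\nabla S|\,(\nu\circ S)$. The sign of the determinant is constant, so

$$\operatorname{div}\alpha=\pi,\qquad\text{where }\alpha=\pi\,(\nabla S)^{-1}(v\circ S).\tag{B.5}$$

Append the function $(H/\eta)(S^a)$ to a $k$-circuit for $S$. All components of $\alpha$ lie in the field of the resulting circuit. This contradicts Theorem 4.1 with $W=V$ and $q=1$.

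**Part 2.** Suppose that $k\le\delta(G)$. By Lemma 3.1, one $k$-circuit at $p$ contains all the maps $S_i=T_i^{-1}$. Append the univariate factors of each $\eta_i$, evaluated at the components of $S_i$, and the functions $(H/\eta)(S_i^a)$ used in Part 1. The field of this circuit contains each density

$$\pi_i=(T_i)_\sharp\eta_i=\pm(\eta_i\circ S_i)\det\nabla S_i .$$

By (B.5), it also contains the components of vector fields $\alpha_i$ with $\operatorname{div}\alpha_i=\pi_i$. Then $\operatorname{div}\sum_iw_i\alpha_i=\pi$, contradicting Theorem 4.1.

**Part 3.** Choose a vertex $a$ of minimum degree. The conditional distribution function $u$ of $x_a$, given the other coordinates, depends only on $x_a$ and its neighbors. Replacing $x_a$ by $\Phi^{-1}(u)$ is a smooth diffeomorphism of effective dimension at most $\delta(G)+1$. The new coordinate is standard normal and independent of the others. ∎

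### Proofs of the corollaries

*Corollary 6.1.* The inverse of a transport from a product measure decouples $\pi$. The lower bound therefore follows from Lemma 4.1 and Part 1 of Theorem 6.1. The upper bound follows from Theorem 5.1.

*Corollary 7.1.* Conditioning on the data changes only the polynomial $h$ in (4.1). Every vertex lies in a clique of size $2d+d_\theta$, so $\delta(G)\ge2d+d_\theta-1$. Apply Part 1 of Theorem 6.1 to the inverse transport.

*Corollary 7.2.* If $k\le\delta(G)$, apply Theorem 4.1 with $W=V$, $\alpha=\pi v$ and $q=c-g$. ∎

### Proof of Theorem 8.1

The vectors $\omega_j$ are linearly independent over $\mathbb Q$. Indeed, summing the coordinates in a finite relation $\sum m_j\omega_j=0$ gives $\sum m_j(e^{-j}+e^{-j^2})=0$. For the largest $j$ with $m_j\neq0$, the exponent $j^2$ occurs only once. This contradicts the transcendence of $e$. By Kronecker's theorem, the phases $(\omega_j\cdot x)_{j\ge2}$, for $x\in\mathbb R^n$, are dense in the infinite product of circles.

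Suppose that a polynomial $Q$ vanishes on the Taylor series, at some point, of the derivatives of order at most $r$ of the potentials. By analyticity, the relation holds on all of $\mathbb R^n$. By density, $Q$ vanishes on the image of the continuous map $\Psi$ with components

$$\Psi_{C,\beta}(\phi)=\varepsilon\sum_{j\text{ assigned to }C}2^{-j}\,\omega_j^\beta\,\cos^{(|\beta|)}(\phi_j),\qquad\beta\in\mathbb N^C,\quad|\beta|\le r,$$

where the phases $\phi_j$ are now independent variables.

Consider the point where all $\phi_j$ equal $\arctan 1$. There, $\partial\Psi/\partial\phi_j$ is supported on the block of the edge $C=\{a,b\}$ to which $j$ is assigned. Its entries are

$$\pm\,\varepsilon\,2^{-j-1/2}\,e^{-\beta_aj-\beta_bj^2},$$

with signs depending only on $|\beta|$. In any nontrivial linear combination of the sequences $e^{-\beta_aj-\beta_bj^2}$, one term dominates as $j\to\infty$. Each edge receives infinitely many $j$, so these derivative vectors span every block.

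Hence $\Psi$, as a function of finitely many suitable phases, is a submersion at this point. Its image has nonempty interior, and so $Q=0$. This proves freeness at every point.

For $G=K_n$ we have $\delta(G)=n-1$. The statement about representability follows from Lemma 3.1 and Part 1 of Theorem 6.1, and it gives $\kappa(\pi_\varepsilon)\ge n$. The KR rearrangement gives $\kappa(\pi_\varepsilon)\le n$. ∎
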